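# Manifold Identification Through Finite Memory: How Much Variance Reduction Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a stochastic gradient method must remember about a zero weight in order to identify the sparsity pattern of an $\ell_1$-regularized problem. The RMDA algorithm of Huang and Lee keeps a running average of gradients, and they argue that such variance reduction is necessary. We consider all coordinatewise methods that keep one of $w$ states for each zero weight, with arbitrary randomized and time-varying rules. For every $w$, we find the optimal exponent in the tail of the identification time. With one state, identification is impossible. With two states, it holds almost surely, although no consistent gradient estimate can be stored, and the best tail is polynomial. With three states, the best tail is a stretched exponential whose exponent is explicit and below $1/2$. Four states reach the exponent $1/2$, and no fixed number of states exceeds it. With $O(t^\omega)$ states at iteration $t$, the optimal exponent is $(1+\omega)/2$. RMDA reaches every exponent below one on the instances of our lower bounds, so matching its reliability requires memory that grows without bound.

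## 1 Introduction

A sparsity-inducing regularizer is useful in training only if the iterates, and not just their limit, have the desired zeros. We study this requirement for

$$
\min_{W\in\mathbb R^d}\quad F(W):=f(W)+\lambda\|W\|_1,\qquad f(W):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(W)].\tag{1}
$$

Given a stationary point $W^*$, the identification time of the iterates $\{W^t\}$ is

$$
T_0:=\inf\{t:\ \operatorname{supp}W^s=\operatorname{supp}W^*\text{ for all }s\ge t\}.
$$

Proximal SGD can have $T_0=\infty$ on very simple problems, because noise keeps pushing weights away from zero (Poon et al., 2018; Duchi & Ruan, 2021). Regularized dual averaging (Xiao, 2010) avoids this by averaging past gradients (Lee & Wright, 2012). Huang & Lee (2022) added momentum to obtain RMDA. Under a condition on the speed of the iterates, they proved that it almost surely identifies the active manifold of a nondegenerate limit, without convexity or a finite-sum structure. They also concluded from experiments that identification requires variance reduction.

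Later methods follow the same pattern. Dai et al. (2023) use a recursive gradient estimator, and Huang & Lee (2024) add a preconditioner to RMDA. The normal-map method of Qiu et al. (2023) needs none of the usual variance-reduction techniques, but at a zero weight its auxiliary variable is again a running average of gradients. The negative results, meanwhile, concern particular algorithms. They leave open whether such an average is needed, and what is lost without it.

We answer both questions by counting the states that a method can hold for a weight that is currently zero. Scale the problem so that $\|\nabla f_\xi\|_\infty\le1$, and let $\lambda\in(0,1)$. Let $\Delta\in(0,\lambda]$ be the nondegeneracy margin, so that $|\nabla_if(W^*)|\le\lambda-\Delta$ whenever $W_i^*=0$. Define

$$
q:=\frac{1+\lambda}2,\quad p:=q-\frac\Delta2,\quad
\theta(u):=\frac{\log u}{\log q}-1,\quad
\sigma(u):=1-\frac{\log(1-u)}{\log(1-q)},
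$$

and write $\theta:=\theta(p)$ and $\sigma:=\sigma(p)$. Table 1 gives the result. For example, $\lambda=0.5$ and $\Delta=0.1$ give $\theta\approx0.24$ and $\sigma/(1+\sigma)\approx0.12$.

**Table 1.** Optimal tails on convex problems. Every $\beta$ below the critical value is attainable, and none above it is.

| States per zero weight | Bound on $\mathbb P(T_0>t)$ | Critical $\beta$ |
|---|---|---|
| $1$ | identification is impossible | none |
| $2$ | $O(t^{-\beta})$ | $\theta$ |
| $3$ | $O(\exp(-t^\beta))$ | $\sigma/(1+\sigma)$ |
| any fixed $w\ge4$ | $O(\exp(-t^\beta))$ | $1/2$ |
| $O(t^\omega)$, $0<\omega<1$ | $O(\exp(-t^\beta))$ | $(1+\omega)/2$ |

Our contributions are the following.

- ***Identification without variance reduction***: SGD with one extra bit per zero weight has the stationarity and identification guarantees of RMDA for (1) with bounded gradients. This holds for nonconvex $f$, and needs no condition on the speed of the iterates.
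- ***Lower bounds for arbitrary rules***: We give what are, to our knowledge, the first lower bounds on the tail of $T_0$ in terms of memory. They hold in dimension one, even if memory is unlimited whenever the weight is nonzero.
- ***Matching exponents***: One family of algorithms attains every exponent below the critical values in Table 1, in every dimension.

The closest techniques come from hypothesis testing with finite memory. Cover (1969) used ever longer runs of successes to obtain consistent tests, and our two-state test follows his idea. Koplowitz (1975) and Drakopoulos et al. (2013) studied which memory sizes permit consistency, and our one-state bound is a bounded-likelihood-ratio argument of that kind. The AND–OR formulas in our three- and four-state tests are standard in the coin problem (Brody & Verbin, 2010; Steinberger, 2013), which concerns the smallest detectable bias at constant error. Tay et al. (2008) proved that errors decay subexponentially in long tandem networks. The potential in our Lemma 4 is a probabilistic relative of the one used by Wang (2025) for deterministic approximate counting, where a similar square-root trade-off appears. We are not aware of the sharp exponents of Table 1 in that literature.

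## 2 Algorithm

Our method runs SGD on the nonzero weights and stops any weight that reaches zero. A zero weight stays at zero until a small test releases it.

For each power of two $N$, *stage* $N$ consists of the iterations $N<t\le2N$. Let $[x]_2$ be the largest power of two not exceeding $x$, and set

$$
\Lambda=\Lambda_N:=e^{\sqrt{\log N}},\qquad \eta:=\Lambda/N,\qquad n:=[N/\Lambda^2]_2,\qquad \tau:=\eta n\le1/\Lambda .
$$

A stage is divided into *windows* of $2n$ iterations, and each window into *rounds* of $m$ iterations. The round length $m$ and a release size $b$ are specified below. We start from $W^0=0$ and do nothing in the finitely many stages that are too short for these definitions.

> **Algorithm 1: Gated SGD, iteration $t$**
>
> 1. Draw $\xi_t\sim\mathcal D$ and compute $G^t=\nabla f_{\xi_t}(W^{t-1})$. Let $\chi=1$ in the first half of a window and $\chi=-1$ in the second half.
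> 2. For each $i$ with $W_i^{t-1}\neq0$, let $s=\operatorname{sgn}W_i^{t-1}$ and set $W_i^t=s\max\{0,\,|W_i^{t-1}|-\eta(sG_i^t+\lambda)\}$. If the result is zero, mark the test of $i$ as rejected for the rest of the round.
> 3. For each $i$ with $W_i^{t-1}=0$, start a fresh test if $t$ opens a round. Feed the test a random bit that equals one with probability $(1-\chi G_i^t)/2$. If $t$ closes the round and the test accepts, *release* the weight by setting $W_i^t=\chi\eta b$. Otherwise set $W_i^t=0$.

The conditional mean of a bit exceeds $q$ exactly when moving the weight in direction $\chi$ decreases $F$ to first order. We use four tests for this event. The first three have $b=1$. The last three cut the round into blocks, ignore leftover bits, and accept if every block passes.

- **Two states.** Let $m=[\Lambda]_2$. Accept if the first $l=\lfloor\log(N/\Lambda^4)/\log(1/q)\rfloor$ bits are all one. The state records whether the test has rejected.
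- **Three states.** Let $m=[N^{1/(1+\sigma)}]_2$. A block has $l=\lceil\log(2m)/\log(1/(1-q))\rceil$ bits and passes if it contains a one. The states are "rejected", "block passed" and "block not yet passed".
- **Four states** ($\omega=0$). Let $m=[N^{1/2}]_2$. A block consists of $k=\lceil q^{-l}\log(2m)\rceil$ strings of $l=\lceil\sqrt{\log m}\rceil$ bits, and passes if some string is all ones. The state "block not yet passed" splits in two, according to whether the current string contains a zero.
- **$O(t^\omega)$ states** ($0<\omega<1$). Let $m=[N^{(1+\omega)/2}]_2$ and $b=\lceil N^\omega\rceil$. A block has $b$ bits and passes if it contains at least $qb$ ones. The state is "rejected" or the current count.

Positions within rounds and blocks are functions of $t$, so they need no state. Only the three-state test uses the margin $\Delta$.

## 3 Analysis

Throughout, $\nabla f$ is $L$-Lipschitz, the stochastic gradients are unbiased, and $\|\nabla f_\xi(W)\|_\infty\le1$ for all $\xi$ and $W$. We first specify the methods and problems to be compared.

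**Definition 1.** A *coordinatewise method* keeps a pair $(W_i^t,H_i^t)$ for each coordinate, starting from a fixed value. The new pair is drawn from a distribution that depends measurably on $t$, the old pair and $G_i^t$. For a nondecreasing sequence $\{w_t\}$, the method *has $w_t$ states* if $H_i^t\in\{1,\dots,w_t\}$ whenever $W_i^t=0$.

The rules may depend on $\lambda$ and $\Delta$, and $H_i^t$ is unrestricted when $W_i^t\ne0$. In dimension one, where our lower bounds are proved, being coordinatewise is no restriction.

**Definition 2.** The class $\mathcal P$ consists of the problems (1), in any dimension, for which $f$ is convex, $F$ has a unique minimizer $W^*$, and $|\nabla_if(W^*)|\le\lambda-\Delta$ whenever $W_i^*=0$. A method *attains* $\phi(t)$ if $\mathbb P(T_0>t)=O(\phi(t))$ on every problem in $\mathcal P$. The implied constant may depend on the problem.

### 3.1 Guarantees for Gated SGD

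Fix $\rho\in(0,1-\lambda)$ and $u\in[1/2,q)$. Call a point $W$ *steep* if some coordinate $i$ satisfies

$$
|\nabla_if(W)|\ge\lambda+2\rho,\qquad\text{or}\qquad |W_i|\ge\rho\ \text{ and }\ |\nabla_if(W)+\lambda\operatorname{sgn}W_i|\ge2\rho.\tag{2}
$$

Call stage $N$ *good* if both of the following hold.

- **(a)** Every window that starts at a steep point decreases $F$ by at least $\rho^2\tau$.
- **(b)** If $|W_i^N|\le1$ and $|\nabla_if(W^t)|\le2u-1$ for $N\le t\le2N$, then weight $i$ is not released during the stage, and $W_i^{2N}=0$.

**Lemma 1.** *Without assuming convexity, the probability that stage $N$ of Algorithm 1 is not good is at most*

$$
\pi_N=\begin{cases}
N^{-\theta(u)+o(1)}&\text{with two states},\\
\exp(-N^{\sigma(u)/(1+\sigma)-o(1)})&\text{with three states, if }u\ge p,\\
\exp(-N^{(1+\omega)/2-o(1)})&\text{with the other two tests}.
\end{cases}
$$

This gives a one-bit counterpart of Theorems 1 and 2 of Huang & Lee (2022).

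**Theorem 1.** *Consider Algorithm 1 with two states, where $f$ may be nonconvex. With probability one, if $\{W^t\}$ converges, then its limit $W^*$ is stationary. If in addition $|\nabla_if(W^*)|<\lambda$ whenever $W_i^*=0$, then $T_0<\infty$.*

This method does not reduce variance even implicitly. In dimension one, once $W^t=0$, an estimate computed from $(t,W^t,H^t)$ has only two possible values at each time. It therefore cannot converge to $f'(0)$ on three problems with $W^*=0$ and distinct values of $f'(0)$.

For convex problems, Lemma 1 also yields convergence and tail bounds.

**Theorem 2.** *On every problem in $\mathcal P$, Algorithm 1 converges to $W^*$ almost surely. It attains*

1. *$t^{-\beta}$ for every $\beta<\theta$, with two states;*
2. *$\exp(-t^\beta)$ for every $\beta<\sigma/(1+\sigma)$, with three states;*
3. *$\exp(-t^\beta)$ for every $\beta<(1+\omega)/2$, with four states if $\omega=0$ and with $O(t^\omega)$ states if $0<\omega<1$.*

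### 3.2 Lower Bounds

The hard problems estimate a location parameter with the Huber loss. For $u\in(0,1)$, *instance* $u$ has $d=1$ and

$$
\xi\in\{-1,1\},\qquad \mathbb P_u(\xi=1)=u,\qquad f_\xi'(W)=\max\{-1,\min\{1,W-\xi\}\}.\tag{3}
$$

On $[0,2]$ we have $f'(W)=uW-(2u-1)$. Hence instance $p$ has $W^*=0$ with margin $\Delta$, and each instance $v\in(q,1)$ has the unique minimizer $W^*=2(v-q)/v>0$. All of these belong to $\mathcal P$.

While its weight is zero, a method acts as an *automaton*. By this we mean a finite-state process whose random, time-dependent transitions read one input $\xi_t$ per step, and which may *die*. Here death means that the weight becomes nonzero. Every automaton below starts from a fixed state.

A *one-step event at time $t$* requires the automaton to be alive at time $t$, and is otherwise determined by its state at that time and its next transition. For $u\ne v$, let

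$$
r(u,v):=\max\left\{\frac{\log u}{\log v},\frac{\log(1-u)}{\log(1-v)}\right\}>1 .
$$

The constants $c,C>0$ in the next three lemmas depend only on the two input distributions. The first lemma says that two states cannot separate these distributions much better than a run of equal inputs does.

**Lemma 2.** *For an automaton with at most two states at each time, every one-step event $E$ at time $t$ satisfies*

$$
\mathbb P_u(E)\ge c\,\mathbb P_u(\text{alive at time }t)\,\mathbb P_v(E)^{r(u,v)} .
$$

Applying it in both directions controls survival over long periods.

**Lemma 3.** *Let $v\in(p,1)$ and $\sigma_v:=1-1/r(v,p)$. Suppose that an automaton with at most two states at each time survives $n\ge1$ steps with $\mathbb P_v$-probability $a>0$. Then it survives them with $\mathbb P_p$-probability at least $\exp(-Cn^{\sigma_v}\log^2(2n/a))$.*

For any number of states, the product of the two error exponents is bounded.

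**Lemma 4.** *Consider an automaton that never dies and has at most $w$ states at each time. Let $E$ be determined by its state after $n$ steps. If $\mathbb P_u(E)\le e^{-x}/2$ and $\mathbb P_v(E^c)\le e^{-y}/2$ with $x,y\ge0$, then $xy\le Cwn$.*

These lemmas lead to our main result, which shows that no exponent in Theorem 2 can be improved.

**Theorem 3.** *Consider any method of Definition 1 on instance $p$ and the instances $v\in(q,1)$.*

1. *Suppose it has one state and $\mathbb P_p(T_0<\infty)>0$. Then on every instance $v$, with positive probability, it eventually stays at the nonstationary point $0$ forever.*
2. *Suppose it has two states and $\mathbb P_p(T_0>t)=O(t^{-\beta})$ for some $\beta>\theta$. Then the same failure occurs on some instance $v$.*
3. *Suppose it has three states and $\beta>\sigma/(1+\sigma)$. Then $\mathbb P(T_0>t)=O(e^{-t^\beta})$ fails on at least one of these instances.*
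4. *The conclusion of part 3 also holds if it has $O(t^\omega)$ states, where $0\le\omega<1$, and $\beta>(1+\omega)/2$.*

## 4 Applications to Training Algorithms

### 4.1 Proximal SGD and Low-Precision Buffers

Proximal SGD has one state. This remains true under any learning rate schedule, coordinatewise clipping or thresholding rule, or random skipping of updates. By Theorem 3, no such modification can both converge and identify almost surely on $\mathcal P$.

One bit repairs this, but leaves a heavy tail. If $\theta<1$, every two-state method that converges almost surely on $\mathcal P$ has $\mathbb E_p[T_0]=\infty$, since a finite mean would give a tail of order $1/t$.

A method that keeps a $B$-bit buffer for each zero weight has $2^B$ states. Whatever its rounding scheme, it cannot attain $\exp(-t^\beta)$ for any $\beta>1/2$.

### 4.2 Dual Averaging

With $W^0=0$ and averaging parameter $c_t\equiv1$, RMDA in dimension one is

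$$
s_t=\eta_t\sqrt t,\quad \alpha_t=\sum_{j\le t}s_j,\quad V^t=\sum_{j\le t}s_jG^j,\quad
W^t=-\frac{\operatorname{sgn}V^t}{\sqrt t}\max\{0,|V^t|-\lambda\alpha_t\}.
$$

**Proposition 1.** *Let $\eta_t=t^{-a}$ with $a\in(1/2,1)$. On every one-dimensional problem in $\mathcal P$, this method satisfies $\mathbb P(T_0>t)=O(e^{-t^\beta})$ for all $\beta<2a-1$.*

Thus RMDA reaches any $\beta<1$ on the instances of Theorem 3. A method that reaches the same $\beta>1/2$ there must have

$$
\limsup_{t\to\infty}\frac{\log_2 w_t}{\log_2 t}\ge2\beta-1 .
$$

As $\beta\to1$, the requirement approaches $\log_2t$ bits, which is the size of an exact sum of $t$ gradients with values $\pm1$.

## 5 Conclusions

Almost sure identification needs memory, but it does not need variance reduction: one bit per zero weight is necessary and sufficient. What a gradient average provides is reliability, and we determined the optimal tail exponent for each fixed or polynomially growing number of states.

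The results are asymptotic, and Algorithm 1 is designed to match the lower bounds rather than to be practical. Our upper bounds cover the $\ell_1$ norm with bounded stochastic gradients. Other regularizers, and methods that share memory across coordinates, remain to be studied.

# Appendices

## A Proofs

The constants $c,C>0$ may change from line to line.

### A.1 Proof of Lemma 1

All asymptotics are as $N\to\infty$, with the problem, $\rho$ and $u$ fixed. For every test, $b/m\to0$ and $m/n\to0$.

**The tests.** Let $A(x)$ be the acceptance probability for independent bits of mean $x$, and let $v:=q+\rho/2$. We bound $A(u)$ and find $\gamma$ such that

$$
1-A(v)(1-e^{-2\rho b})\le e^{-c\gamma}.\tag{4}
$$

- With two states, $A(v)\ge q^l\ge\Lambda^4/N=:\gamma$, and $A(u)=u^l=N^{-1-\theta(u)+o(1)}$.
- With three states, a block fails at mean $v$ with probability at most $(1-q)^l\le1/(2m)$. So $A(v)\ge1/2$, and we take $\gamma=1$. At mean $u$, a block fails with probability $(1-u)^l\ge cm^{\sigma(u)-1}$. Hence $A(u)\le\exp(-m^{\sigma(u)-o(1)})$.
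- With four states, a block fails at mean $v$ with probability at most $\exp(-kq^l)\le1/(2m)$, and again $\gamma=1$. At mean $u$, it passes with probability at most $ku^l\to0$. Since $kl=m^{o(1)}$, we get $A(u)\le\exp(-m^{1-o(1)})$.
- With $O(t^\omega)$ states, Hoeffding's inequality gives $1-A(v)\le me^{-cb}$ and $A(u)\le e^{-cm}$. We take $\gamma=b$.

In these four cases, $\gamma n/m$ is at least $c\Lambda$, $N^{\sigma/(1+\sigma)-o(1)}$, $N^{1/2-o(1)}$ and $N^{(1+\omega)/2-o(1)}$, respectively.

The actual bits are dependent, but each test is nondecreasing in its bits. Coupling the bits with independent uniform variables therefore gives two facts. The event that a test accepts while all conditional means are at most $u$ has probability at most $A(u)$. If all conditional means are at least $v$, a fresh test accepts with conditional probability at least $A(v)$.

**One window.** Let a window start at $\bar W$ and end at $W^+$. Put $g:=\nabla f(\bar W)$ and $\phi_i(x):=g_ix+\lambda|x|$. An SGD step moves a weight by at most $2\eta$. A release moves it by $\eta b$ and occurs at most once per round. Thus every weight moves by at most $6\tau$ in the window, and $\nabla f$ stays within $O(\tau)$ of $g$.

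Let $s_t:=\operatorname{sgn}W_i^{t-1}$. An SGD step that is not stopped at zero changes $\phi_i$ by $-\eta(g_i+\lambda s_t)(G_i^t+\lambda s_t)$. There are at most $2n/m$ releases and $2n/m+1$ stops, and their total additional effect is $O(\eta bn/m)=o(\tau)$.

The sum

$$
\eta\sum_{t:\,s_t\ne0}(g_i+\lambda s_t)\big(G_i^t-\nabla_if(W^{t-1})\big)
$$

is a martingale with at most $2n$ increments, each bounded by $4\eta$. By Azuma's inequality, its absolute value exceeds $\tau/\Lambda$ with probability at most $2\exp(-n/(64\Lambda^2))=\exp(-N^{1-o(1)})$. Outside this event,

$$
\phi_i(W_i^+)-\phi_i(\bar W_i)=-\eta\sum_{t:\,s_t\ne0}(g_i+\lambda s_t)^2+o(\tau),\tag{5}
$$

where the error is uniform over windows and starting points.

**Property (a).** Suppose that $|g_i|\ge\lambda+2\rho$, and consider the half-window with $\chi=-\operatorname{sgn}g_i$. Throughout it, $-\chi\nabla_if\ge\lambda+\rho$, so the bits have conditional mean at least $v$.

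After a release, $\chi W_i/\eta$ starts at $b$. Until it is stopped, its increments have conditional mean at least $\rho$ and lie in an interval of length two. By Hoeffding's lemma, the exponential of $-2\rho$ times this walk is a supermartingale. The weight therefore returns to zero within the half-window with probability at most $e^{-2\rho b}$.

Let $z_1$ be the first time in the half-window at which $W_i=0$, and let $z_{j+1}$ be the first such time at or after $z_j+2m$. Suppose that $z_j+2m$ still lies in the half-window. After $z_j$, the weight is either released at the end of the current round or given a fresh test. So a release occurs before $z_j+2m$ with conditional probability at least $A(v)$. By (4), the conditional probability that $z_{j+1}$ exists is at most $e^{-c\gamma}$.

If the weight is zero for $n/2$ of these $n$ steps, then at least $n/(4m)$ of the $z_j$ exist. This has probability at most $\exp(-c\gamma n/m)$. Otherwise, the right side of (5) is at most $-2\rho^2\tau+o(\tau)$.

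If instead the second condition in (2) holds, then $W_i$ keeps its sign throughout the window, because $6\tau<\rho$. The same bound on (5) follows. Every other coordinate contributes at most $o(\tau)$, so smoothness gives

$$
F(W^+)-F(\bar W)\le\sum_i\big(\phi_i(W_i^+)-\phi_i(\bar W_i)\big)+O(\tau^2)\le-\rho^2\tau .
$$

**Property (b).** Outside an event of probability $dNA(u)$, no test accepts while all its conditional means are at most $u$. A weight satisfying the hypothesis of (b) is then never released, so it stays at zero once it gets there.

Suppose that it is nonzero throughout the stage, with sign $s$. In each window, $\phi_i(W_i)=(\lambda+sg_i)|W_i|$ and $\lambda+sg_i\ge2(q-u)$. By (5), $|W_i|$ decreases by at least $(q-u)\tau$ per window. There are $N/(2n)$ windows, so the total decrease is at least $(q-u)\Lambda/2>1$. This contradicts $|W_i^N|\le1$.

By a union bound, the stage fails to be good with probability at most

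$$
CN\left[\exp(-N^{1-o(1)})+\exp(-c\gamma n/m)+A(u)\right].
$$

The estimates for the four tests now give the claim, using $\Lambda/\log N\to\infty$ and $\sigma(u)\le\sigma$ for $u\ge p$. ∎

### A.2 Proof of Theorem 1

Since $\theta(u)>0$, the bounds $\pi_N$ are summable over powers of two. By the Borel–Cantelli lemma, almost surely, for every rational pair $(\rho,u)$ all sufficiently late stages are good. Fix such a realization with $W^t\to W^*$.

If $W^*$ is not stationary, then for small $\rho$ every point near $W^*$ is steep. Each late stage then decreases $F$ by at least $\rho^2\Lambda/2$, contradicting $F(W^t)\to F(W^*)$.

Under the additional hypothesis, choose a rational $u\in[1/2,q)$ with $|\nabla_if(W^*)|<2u-1$ whenever $W_i^*=0$. By (b), these weights are eventually zero forever. The other weights are eventually nonzero by convergence. ∎

### A.3 Proof of Theorem 2

Fix $u\in(p,q)$ and $\epsilon>0$, and let $F^*:=F(W^*)$. By convexity and uniqueness, the sublevel sets of $F$ shrink to $W^*$. For small $\delta>0$, every point with $F\le F^*+2\delta$ therefore has $W_i\ne0$ on the support of $W^*$. Off the support, it has $|W_i|\le1$ and $|\nabla_if(W)|\le2u-1$.

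We next choose $\rho$ so that every point with $F\ge F^*+\delta$ is steep. Suppose that $W$ is not steep, and obtain $W'$ by zeroing its entries of magnitude below $\rho$. Then $\|W-W'\|\le\sqrt d\rho$, and $F$ has a subgradient at $W'$ of norm at most $(2+L)\sqrt d\rho$. Every subgradient at $W'\neq W^*$ has norm at least $(F(W')-F^*)/\|W'-W^*\|$. By convexity, this ratio is bounded away from zero outside any ball centered at $W^*$. Hence a small enough $\rho$ forces $F(W)<F^*+\delta$.

Let $N$ be large, and suppose that all stages from $N$ on are good. Since $F$ is Lipschitz and a weight moves by $O(\Lambda)$ per stage, $F(W^N)-F^*=O(\Lambda_N\log N)$. From then on, a window that starts above $F^*+\delta$ decreases $F$ by at least $\rho^2\tau$. Within any window, $F$ varies by $O(\tau)$.

Let $N'$ be the first power of two with $N'\ge N^{1+\epsilon}$. Since $\Lambda_{N'}/(\Lambda_N\log N)\to\infty$, some window of stage $N'$ starts below $F^*+\delta$. All later iterates satisfy $F\le F^*+2\delta$. Property (b), applied from stage $2N'$ on, gives $T_0\le4N'$. Therefore

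$$
\mathbb P(T_0>8N^{1+\epsilon})\le\sum_{j\ge0}\pi_{2^jN}.
$$

Taking $u$ close to $p$ and $\epsilon$ small proves the three tail bounds. Since $\delta$ can be arbitrarily small and the $\pi_N$ are summable, the same argument gives $W^t\to W^*$ almost surely. ∎

### A.4 Proof of Lemma 2

Let $r=r(u,v)$ and $\ell:=\min\{u,v,1-u,1-v\}$. Every function $e:\{-1,1\}\to[0,1]$ satisfies

$$
\mathbb E_ue\ge\ell\,\mathbb E_ve,\qquad \mathbb E_ue\ge(\mathbb E_ve)^r.\tag{6}
$$

The first inequality is immediate. For the second, $(\mathbb E_ve)^r-\mathbb E_ue$ is convex in $e\in[0,1]^2$, and it is nonpositive at the four vertices by the definition of $r$.

Let $S_t:=\mathbb P_u(\text{alive at time }t)$. We prove the lemma with $c=\ell/(2r)$ by induction on $t$. At the starting time it follows from (6).

At a later time $t$, let $B_1$ and $B_2$ be the events of being in each of the two states, labelled so that $\mathbb P_u(B_2)\ge S_t/2$. Since $B_1$ is a one-step event at time $t-1$ and $S_{t-1}\ge S_t$, induction gives $\mathbb P_u(B_1)\ge cS_t\mathbb P_v(B_1)^r$.

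Put $x:=\mathbb P_v(E\cap B_1)$ and $y:=\mathbb P_v(E\cap B_2)$. Apply the second inequality of (6) to the transition from the first state, and the first inequality to the transition from the second state. This gives

$$
\mathbb P_u(E)\ge cS_tx^r+\tfrac12S_t\ell y=cS_t(x^r+ry)\ge cS_t(x+y)^r,
$$

where the last step uses $x+y\le1$. ∎

### A.5 Proof of Lemma 3

We divide time into phases and restart each phase from a single state. Let $t_0=0$, and let $h_0$ be the initial state. Given $(t_j,h_j)$ with $t_j<n$, run the automaton from there. Let $t_{j+1}$ be the first time at which its $\mathbb P_p$-probability of being alive is below $1/2$, or $n$ if this does not happen earlier.

Let $\epsilon_j$ be the $\mathbb P_v$-probability of dying in this phase. Let $a_j$ be the $\mathbb P_v$-probability of surviving from $(t_j,h_j)$ to time $n$, so that $a_0=a$.

The states at time $t_{j+1}$ that are reached with $\mathbb P_v$-probability below $a_j/(4n)$ contribute at most $a_j/(2n)$ to $a_j$. Among the remaining states, let $h_{j+1}$ have the largest $\mathbb P_v$-probability of surviving to time $n$. Then

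$$
\mathbb P_v(h_j\to h_{j+1})\ge\frac{a_j}{4n},\qquad (1-\epsilon_j)\,a_{j+1}\ge\Big(1-\frac1{2n}\Big)a_j .
$$

Let $J\le n$ be the number of phases. Since $(1-\frac1{2n})^n\ge\frac12$ and $a_J=1$, we obtain

$$
a_j\ge a/2\quad\text{for all }j,\qquad \sum_j\epsilon_j\le\log(2/a).\tag{7}
$$

We now bound $J$. In every phase except possibly the last, death has $\mathbb P_p$-probability above $1/2$. If $\epsilon_j\le1/2$, Lemma 2 for the ordered pair $(v,p)$ and Hölder's inequality give

$$
\frac12\le\sum_t\mathbb P_p(\text{die at }t)\le C\sum_t\mathbb P_v(\text{die at }t)^{1-\sigma_v}\le C(t_{j+1}-t_j)^{\sigma_v}\epsilon_j^{1-\sigma_v}.
$$

The inequality between the two ends also holds when $\epsilon_j>1/2$, if $C\ge1$. Summing over phases and using Hölder's inequality with (7), we get

$$
J\le1+Cn^{\sigma_v}\log^{1-\sigma_v}(2/a).
$$

In phase $j$, the automaton is alive at time $t_{j+1}-1$ with $\mathbb P_p$-probability at least $1/2$. Lemma 2 for the pair $(p,v)$ and (7) thus give

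$$
\mathbb P_p(h_j\to h_{j+1})\ge c\,(a/(8n))^{r(p,v)}.
$$

Multiplying these $J$ bounds proves the lemma. ∎

### A.6 Proof of Lemma 4

Let $\mu$ and $\nu$ be the laws of the current state under $\mathbb P_u$ and $\mathbb P_v$. They have the same support. Define

$$
M(z):=\sum_h\min\{e^z\mu_h,\nu_h\},\qquad \Phi:=\int_{\mathbb R}\log\frac{\min\{e^z,1\}}{M(z)}\,dz .
$$

The integrand is nonnegative, and $\Phi=0$ initially.

Split each step into reading the input and making the transition. Reading the input replaces the term of state $h$ by

$$
\min\{e^z\mu_hu,\ \nu_hv\}+\min\{e^z\mu_h(1-u),\ \nu_h(1-v)\}.
$$

This is at least $1-|u-v|$ times the old term. It equals the old term when both minima are attained on the same side, which holds for all $z$ outside an interval of length $D:=\big|\log\frac{v(1-u)}{u(1-v)}\big|$. Thus $M$ changes only on a set of measure at most $wD$, and $\Phi$ grows by at most $wD\log\frac1{1-|u-v|}$.

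The transition applies the same Markov kernel to both laws. This cannot decrease $M(z)$, because a minimum of sums is at least the sum of the minima. After $n$ steps, therefore, $\Phi\le Cwn$.

At that time, $M(z)\le e^z\mathbb P_u(E)+\mathbb P_v(E^c)\le\max\{e^{z-x},e^{-y}\}$. Hence

$$
\Phi\ge\int_{-y}^{x}\min\{x,\ y,\ z+y,\ x-z\}\,dz=xy .\qquad∎
$$

### A.7 Proof of Theorem 3

Let $\mathbb P_u^{s,h}$ be the law of the method started at time $s$ from $(W^s,H^s)=(0,h)$, and let $\zeta$ be its first later time with a nonzero weight. Write $\mu_s(h):=\mathbb P_p(W^s=0,H^s=h)$. The Markov property gives

$$
\mu_s(h)\,\mathbb P_p^{s,h}(t\le\zeta<\infty)\le\mathbb P_p(T_0>t),\qquad t\ge s.\tag{8}
$$

The instances (3) differ only in the law of $\xi$. So, with $\ell:=\min\{p,v,1-p,1-v\}$, every event $B$ determined by the first $s$ iterations satisfies

$$
\mathbb P_v(B)\ge\ell^s\,\mathbb P_p(B).\tag{9}
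$$

We also use that $\mathbb P_v(T_0>t)\ge\mathbb P_v(W^t=0)$ for $v>q$.

**Part 1.** Choose $s$ with $\mathbb P_p(T_0\le s)>0$. Let $e_t(u)$ be the probability, on instance $u$, that a zero weight becomes nonzero at iteration $t$. Then $\prod_{t>s}(1-e_t(p))>0$, so these $e_t(p)$ are summable and less than one.

By (6), $e_t(v)\le e_t(p)/\ell$ and $1-e_t(v)\ge\ell(1-e_t(p))$. Hence $\prod_{t>s}(1-e_t(v))>0$. Since $\mathbb P_v(W^s=0)>0$ by (9), the claim follows.

**Part 2.** As $v\downarrow q$, we have $r(p,v)\to1+\theta$. Choose $v>q$ with $r:=r(p,v)<1+\beta$. For large $s$, some state $h$ has $\mu_s(h)\ge1/3$. By (8),

$$
\mathbb P_p^{s,h}(t\le\zeta<\infty)\le Ct^{-\beta}\quad(t\ge s),\qquad \mathbb P_p^{s,h}(\zeta=\infty)\ge1/2 .
$$

Lemma 2 gives $\mathbb P_v^{s,h}(\zeta=t)\le C\,\mathbb P_p^{s,h}(\zeta=t)^{1/r}$. Hölder's inequality on each interval $[2^js,2^{j+1}s)$ then yields

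$$
\mathbb P_v^{s,h}(\zeta<\infty)\le C\sum_{j\ge0}(2^js)^{(r-1-\beta)/r}.
$$

This is less than one for large $s$. By (9), the starting pair is reached with positive probability on instance $v$.

**Part 3.** Assume $\mathbb P_p(T_0>t)=O(e^{-t^\beta})$. Let $\kappa:=1/(1+\sigma)$, so that $1-\kappa=\kappa\sigma<\beta$. Since $\sigma_v\to\sigma$ as $v\downarrow q$, we can choose $v>q$ with $\kappa\sigma_v<\beta$. It suffices to prove

$$
\mathbb P_v(W^T=0)\ge\exp\big(-O(T^{1-\kappa}\log T)\big).\tag{10}
$$

For each large $t$, fix a state $o_t$ with $\mu_t(o_t)\ge1/4$, and call it the *home* state. Away from home, the automaton has at most two states. Let $T$ be large, let $T^{1-\kappa}\le s<T$, and put $m:=\lceil s^\kappa\rceil$.

*Step 1: the next $m$ iterations.* For $s<t\le s+m$, an *outcome* at time $t$ is either death at time $t$ or occupation of a specified state at time $t$. We claim that an outcome with $\mathbb P_v^{s,o_s}$-probability at least $1/(8m)$ occurs in the full run on instance $p$ with probability at least $e^{-s^\beta/2}$.

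This is clear if the outcome is the home state. Otherwise, split the paths according to their last visit home. For some $s'\in[s,t)$, the automaton started from $(s',o_{s'})$ reaches the outcome without returning home with $\mathbb P_v$-probability at least $1/(8m^2)$.

Regard a return home as death, and regard the outcome as the only way to survive the last step. Lemma 3 applies to this two-state automaton. Together with $\mu_{s'}(o_{s'})\ge1/4$, it bounds the probability on instance $p$ from below by $\exp(-O(m^{\sigma_v}\log^2m))$. Since $m^{\sigma_v}\log^2m=o(s^\beta)$, the claim follows.

On instance $p$, a death after time $s$ has probability $O(e^{-s^\beta})$. By the claim, each of the $m$ death times has $\mathbb P_v^{s,o_s}$-probability below $1/(8m)$. Some state $h$ at time $s+m$ is therefore reached with $\mathbb P_v^{s,o_s}$-probability at least $1/4$. The claim gives $\mu_{s+m}(h)\ge e^{-s^\beta/2}$, and (8) gives

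$$
\mathbb P_p^{s+m,h}(\zeta<\infty)\le Ce^{-s^\beta/2}.\tag{11}
$$

Uniformly in $s$, this is smaller than any fixed power of $1/T$ for large $T$.

*Step 2: returning home.* Suppose that $h$ is not home and $s+m<T$. Run the automaton from $(s+m,h)$, and stop it when it returns home or dies. Let $K:=r(v,p)+1$. We show that, with $\mathbb P_v$-probability at least $T^{-K}$, it either returns home by time $T$ or is still running at time $T$.

Assume that a return by time $T$ has $\mathbb P_v$-probability below $T^{-K}$. We prove by induction that, at each time up to $T$, it is running with probability at least $1/2$ under both laws. Suppose this holds through time $t<T$. Then Lemma 2 applies in both directions, and for each $t'\le t+1$,

$$
\mathbb P_p(\text{return at }t')\le CT^{-K/r(v,p)}=o(1/T),
$$

$$
\mathbb P_v(\text{die at }t')\le Ce^{-s^\beta/(2r(p,v))}=o(1/T),
$$

where the second line uses (11). Deaths under $\mathbb P_p$ have total probability $o(1)$ by (11), and returns under $\mathbb P_v$ have total probability $o(1)$ by assumption. So the probability of stopping by time $t+1$ is $o(1)$ under both laws, uniformly in $s$ and $t$. This completes the induction.

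*Step 3: repetition.* Let $Q(s):=\mathbb P_v^{s,o_s}(\zeta>T)$, which equals one for $s\ge T$. Steps 1 and 2 give

$$
Q(s)\ge\tfrac14T^{-K}\min_{s'\ge s+s^\kappa}Q(s').
$$

A sequence of positive integers with $s_{j+1}\ge s_j+s_j^\kappa$ reaches $T$ in $O(T^{1-\kappa})$ steps. Hence $Q(s_0)\ge\exp(-O(T^{1-\kappa}\log T))$ for $s_0:=\lceil T^{1-\kappa}\rceil$. By (9), the method is home at time $s_0$ with $\mathbb P_v$-probability at least $\ell^{s_0}/4$. This proves (10).

**Part 4.** By decreasing $\beta$, we may assume $(1+\omega)/2<\beta<1$. Assume $\mathbb P_p(T_0>t)=O(e^{-t^\beta})$, and fix any $v\in(q,1)$. Call a state $h$ *likely* at time $t$ if $\mu_t(h)\ge e^{-t^\beta/2}$. Likely states exist for all large $t$, because $w_t=O(t^\omega)$.

Start from a likely state $h$ at a large time $t$. Let $E$ be the event that the automaton dies by time $2t$, or is in a state that is not likely at time $2t$. By (8) and the Markov property,

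$$
\mathbb P_p^{t,h}(E)\le e^{t^\beta/2}\left(Ce^{-t^\beta}+w_{2t}\,e^{-(2t)^\beta/2}\right)\le\tfrac12e^{-ct^\beta}.
$$

Treat death as one extra absorbing state. Lemma 4, with $w_{2t}+1$ states and $t$ steps, gives

$$
\mathbb P_v^{t,h}(E^c)\ge\tfrac12\exp(-Ct^{1+\omega-\beta}).
$$

On $E^c$, the method is again at zero in a likely state at time $2t$. Fix a large power of two. By (9), a likely state at that time has positive $\mathbb P_v$-probability. Multiplying the last bound over the subsequent powers of two gives

$$
\mathbb P_v(W^T=0)\ge\exp\big(-O(T^{1+\omega-\beta})\big)
$$

for all large powers of two $T$. Since $1+\omega-\beta<\beta$, the tail on instance $v$ is not $O(e^{-t^\beta})$. ∎

### A.8 Proof of Proposition 1

Here $s_j=j^{1/2-a}\in[j^{-1/2},1]$, so $\sum_{j=k+1}^ts_j\ge\sqrt t-\sqrt k$. Define

$$
M_t:=\max_{k\le t}\Big|\sum_{j\le k}s_j\big(G^j-f'(W^{j-1})\big)\Big| .
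$$

Since $\sum_{j\le t}s_j^2=O(t^{2-2a})$, the maximal form of Azuma's inequality gives $\mathbb P(M_t\ge x\sqrt t)\le2\exp(-cx^2t^{2a-1})$. It suffices to show that a wrong support at a large time $t$ forces $M_t\ge c\sqrt t$, and then to sum over $t$.

Suppose that $W^*=0$ and, by symmetry, that $W^t>0$. Let $k<t$ be the last time with $V^k\ge0$. For $k<j\le t$ we have $W^j\ge0$, so convexity gives $-f'(W^j)\le\lambda-\Delta$. Hence

$$
\lambda\alpha_t<-V^t\le1+(\lambda-\Delta)\alpha_t+2M_t,
$$

and therefore $2M_t\ge\Delta\sqrt t-1$.

Now suppose that $W^*\ne0$, say $W^*>0$, and that $W^t=0$. By uniqueness of the minimizer, $\rho:=-f'(W^*/2)-\lambda\in(0,1]$. Let $k<t$ be the last time with $W^k\ge W^*/2$, or $k=0$ if there is none. Then $-V^k-\lambda\alpha_k\ge\sqrt k\,W^*/2$, and $-f'(W^j)-\lambda\ge\rho$ for $k<j<t$. Thus

$$
0\ge-V^t-\lambda\alpha_t\ge\sqrt k\,W^*/2+\rho(\sqrt t-\sqrt k)-3-2M_t,
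$$

and therefore $2M_t\ge\min\{\rho,W^*/2\}\sqrt t-3$. ∎
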